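# HOW MANY WEIGHTS DO THE LEAST WEIGHTED SQUARES NEED?

Claude

*Autonomous unpublished manuscript*

The least weighted squares estimator is studied for arbitrary nonnegative weights that vanish on a fixed upper fraction of the ranks and do not concentrate on the lowest ranks. The weights may be sparse, non-monotone and dependent on $n$. The dimension is fixed and the regressors have all moments. The errors are independent, with a smooth, symmetric, strictly unimodal density and unequal scales bounded away from zero and infinity. In this setting the exact rate of convergence and all limit laws are found, together with a necessary and sufficient condition for asymptotic normality. The best rate attainable with $k$ nonzero weights is $\min\{\sqrt n,(nk)^{1/3}\}$. Thus $\sqrt n$-consistency requires the order of $\sqrt n$ nonzero weights, and that many suffice.

*Keywords:* robustness, order statistics of squared residuals, cube root asymptotics, exact rate of convergence, heteroscedasticity

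*Classification:* 62J05, 62F35, 62F12

## 1. BASIC FRAMEWORK AND WEIGHTS OF ARBITRARY SHAPE

Fix $p$ and consider the model
$$Y_j=X_j'\beta^0+e_j,\qquad j=1,\dots,n,\quad \beta^0\in R^p .$$
Put $r_j(\beta)=Y_j-X_j'\beta$, and let $A_1(\beta)\le\dots\le A_n(\beta)$ be the ordered values of $|r_j(\beta)|$. We write $a\asymp b$ when $a/b$ stays bounded away from zero and infinity.

**Definition 1.1.** For weights $w_i=w_{n,i}\ge0$, the *Least Weighted Squares* estimator (LWS) $\hat\beta_n$ is any measurable global minimizer of
$$S_n(\beta)=\sum_{i=1}^n w_iA_i(\beta)^2 .$$

A minimizer exists, since $S_n$ is a nonnegative quadratic function on each of finitely many closed polyhedra covering $R^p$.

One nonzero weight gives Rousseeuw's Least Median of Squares (LMS) [10], whose rate is only $n^{1/3}$. Equal weights on the lowest ranks give the Least Trimmed Squares (LTS), whose rate is $\sqrt n$. From this contrast Víšek [13, after Remark 1.4] infers that there should probably be more than one nonzero weight, and that the weights should perhaps be nonincreasing. He then restricts himself to a continuous nonincreasing weight function. We ask what is really needed. *How many weights must be nonzero, and where must they be placed?*

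Earlier work treats particular shapes of the weights.

- The cube root law of LMS is due to Kim and Pollard [8] and Davies [5].
- For a fixed regular weight function, $\sqrt n$-asymptotics were obtained by Hössjer [6], Mašíček [9] and, under heteroscedasticity, Víšek [14]. For LTS see also Zuo [17].
- Zinde-Walsh [16] improves the rate of LMS by kernel smoothing, and Jun, Pinkse and Wan [7] by integrating over the parameter.
- You and Liu [15] study the robustness of equal weights on a fixed window of ranks.
- Seo and Otsu [11] extend cube root theory to criteria that change with $n$ but are sample averages, which $S_n$ is not.

We know of no earlier result giving the rate for general weights.

**Conditions $\mathcal A1$.** The $X_j$ are i.i.d. copies of a vector $X$ with all moments finite and with $\Sigma=EXX'$ nonsingular. Further, $e_j=\sigma_j\varepsilon_j$, where the constants $\sigma_j$ lie in a compact subset of $(0,\infty)$. The $\varepsilon_j$ are i.i.d. and independent of the regressors. Their density $f$ is even and twice continuously differentiable, with $f'<0$ on $(0,\infty)$.

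**Conditions $\mathcal A2$.** The weights are normalized by $\sum_iw_i=1$. For some fixed $\alpha\in(0,1/2)$ we have $w_i=0$ for $i>(1-\alpha)n$, and $\sum_{i\ge\alpha n}w_i\ge\alpha$.

**Definition 1.2.** Put $u_i=i/n$, $v_i=u_iw_i$ and
$$\Phi_n(x)=\sum_{i,l}v_iv_l\,\big(|x|-|u_i-u_l|\big)_+ .$$
Let $\delta_n$ be the smallest positive solution of
$$n\delta^4=\Phi_n(\delta).\tag{1}$$

Under $\mathcal A1$ and $\mathcal A2$ we prove that $\|\hat\beta_n-\beta^0\|$ has exact order $\delta_n$, and we identify its limit laws (Theorems 2.5 and 2.6). Section 3 derives the answer to the question above.

**Remark 1.3.** The idea behind (1) is as follows. At distance $\delta$ from $\beta^0$, each order statistic carries noise of size $\sqrt{\delta/n}$. Ranks more than $n\delta$ apart carry nearly independent noise. Equation (1) balances the total noise against a drift of size $\delta^2$. That averaging independent cube root errors improves a rate is familiar from sample splitting [1].

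The difficulty lies near $\delta=n^{-1/2}$. There $S_n$ varies by $n^{-1}$, while the Bahadur–Kiefer remainder of one order statistic is about $n^{-3/4}$. We therefore reveal the errors in order of size, linearize at predictable points, and show that the remainders cancel like martingale differences.

## 2. THE CONCENTRATION OF THE WEIGHTS DETERMINES THE RATE

Conditions $\mathcal A1$ and $\mathcal A2$ hold from now on. By equivariance we take $\beta^0=0$ in the proofs. The letters $c,C$ denote positive constants, and $n$ is large.

Let $F$ be the distribution function of $\varepsilon_1$. For real $t$ put $G_j(t)=2F(t/\sigma_j)-1$ and $G=n^{-1}\sum_jG_j$, with derivatives $g_j$ and $g$. Fix $t^*$ such that $G_j(t^*)\ge1-\alpha/4$ for all $j$. On $[-1,t^*+2]$ the functions $g_j$ and $1-G_j$ are bounded away from zero, and $g_j,g_j',g_j''$ are bounded, uniformly in $j$. For $u_i<1$ put
$$q_i=G^{-1}(u_i),\qquad \kappa_i=\frac{2q_iw_i}{\sqrt{g(q_i)}},\qquad h_n=-\sum_iw_i\frac{q_ig'(q_i)}{g(q_i)},$$
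$$\Psi_n(x)=\sum_{i,l}\kappa_i\kappa_l\big(|x|-|q_i-q_l|\big)_+ .$$
Finally, let $A_i=A_i(0)$ and $N(t,\beta)=\#\{j:|r_j(\beta)|\le t\}$.

**Lemma 2.1.**

(i) Let $\Phi$ be $\Phi_n$, $\Psi_n$, or any function of the same form with nonnegative coefficients. Then $\sqrt\Phi$ is subadditive, and for $x,z>0$
$$\tfrac14\min(z,z^2)\,\Phi(x)\le\Phi(zx)\le4\max(z,z^2)\,\Phi(x).\tag{2}$$

(ii) $h_n\asymp1$, and $\Psi_n(x)\asymp\Phi_n(x)$ uniformly in $x$.

(iii) $\delta_n$ exists and $cn^{-1/2}\le\delta_n\le n^{-1/3}$. For positive $x_n$, we have $\delta_n=O(x_n)$ if and only if $\Phi_n(x_n)=O(nx_n^4)$. Likewise, $\delta_n\asymp x_n$ if and only if $\Phi_n(x_n)\asymp nx_n^4$.

*Proof.* With $H(u)=\sum_iv_iI\{u_i\le u\}$ we have
$$\Phi_n(x)=\int\big(H(u+x)-H(u)\big)^2du.\tag{3}$$
Hence $\sqrt{\Phi_n}$ is subadditive, and $\Phi_n(zx)\le\lceil z\rceil^2\Phi_n(x)$. Also $\Phi_n(x)/x$ is nondecreasing on $(0,\infty)$. These two facts give (2), and the same argument applies to any function of this form.

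We have $\kappa_i\asymp v_i$ and $|q_i-q_l|\asymp|u_i-u_l|$, so (2) gives $\Psi_n\asymp\Phi_n$. The factors $-q_ig'(q_i)/g(q_i)$ are nonnegative and bounded, and they exceed some $c$ for $i\ge\alpha n$. This proves (ii).

Near zero $\Phi_n(x)=x\sum v_i^2$, and always $\Phi_n(x)\le x$. So (1) has a solution in $(0,n^{-1/3}]$. Since $\sum v_i\ge\alpha^2$, the Cauchy–Schwarz inequality in (3) gives $\Phi_n(x)\ge\alpha^4x^2/2$ for $0<x\le1$. Thus $\delta_n\ge cn^{-1/2}$. Finally, by (2), at $x=z\delta_n$ the ratio $nx^4/\Phi_n(x)$ lies between $\frac14\min(z^2,z^3)$ and $4\max(z^2,z^3)$. □

**Lemma 2.2.** $P(\|\hat\beta_n\|>n^{-1/5})\to0$.

*Proof.* Put $\eta_n=n^{-1/2}\log n$. The sets $\{(x,y):|y-x'\beta|\le t\}$ form a Vapnik–Chervonenkis class, and symmetrization needs only independence. Hence, with probability tending to one, $N(t,\beta)/n$ is within $\eta_n$ of its mean for all $t\ge0$ and all $\beta$. That mean is
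$$\bar F(t,\beta)=\tfrac12E\big[G(t+X'\beta)+G(t-X'\beta)\big].$$

For $t\ge0$, the function $\frac12[G(t+x)+G(t-x)]$ is nonincreasing in $|x|$, because $g$ is even and unimodal. For $t\in[G^{-1}(\alpha),t^*]$ it is at most $G(t)-c\min(x^2,1)$, because $g'\le-c$ on compact subsets of $(0,\infty)$. So $\bar F(t,\beta)\le G(t)$ always, and $\bar F(t,\beta)\le G(t)-c\min(\|\beta\|^2,1)$ on that interval.

Consequently $A_i\le q_i+C\eta_n$ and $A_i(\beta)\ge q_i-C\eta_n$ for $i\le(1-\alpha)n$. If moreover $i\ge\alpha n$ and $\|\beta\|>n^{-1/5}$, then $A_i(\beta)\ge q_i+cn^{-2/5}$. For such $\beta$ we obtain $S_n(\beta)-S_n(0)\ge cn^{-2/5}-C\eta_n>0$. □

In what follows, $\delta_n$ may be replaced by any sequence of the same order. Put
$$\psi_n(x)=\Psi_n(\delta_nx)/(n\delta_n^4).$$
By Lemma 2.1, the functions $\sqrt{\psi_n}$ are subadditive and
$$c\min(|x|,x^2)\le\psi_n(x)\le C\max(|x|,x^2).\tag{4}$$
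So they are equicontinuous. Every subsequence therefore has a further subsequence along which $h_n\to h>0$ and $\psi_n\to\psi$ locally uniformly. We call such $(h,\psi)$ a *limit pair*.

**Lemma 2.3.** Let $(h,\psi)$ be a limit pair and put $\Gamma(t)=E\psi(X't)$. There is a continuous centred Gaussian process $Z$ on $R^p$ with $Z(0)=0$ and $E(Z(t)-Z(\tilde t))^2=\Gamma(t-\tilde t)$. The function $h\,t'\Sigma t+Z(t)$ has an a.s. unique minimizer $\Lambda$, and $P(\Lambda=0)=0$.

*Proof.* By the analogue of (3), each $\psi_n$ is negative definite. Hence so are $\psi$ and $\Gamma$, and $Z$ exists. By (4), $0<\Gamma(t)\le C(\|t\|+\|t\|^2)$ for $t\ne0$, and $\Gamma(t)\ge c\|t\|^2$ for $\|t\|\le1$. Dudley's entropy bound gives continuity and
$$E\sup_{\|t\|\le R}|Z(t)|\le CR,\qquad R\ge1.\tag{5}$$
By the Borel–Cantelli lemma along dyadic $R$, we have $Z(t)=o(\|t\|^2)$ a.s. at infinity. So a minimizer exists, and it is unique by Lemma A.1(d).

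Fix a unit vector $\theta$ and put $\zeta_x=Z(x\theta)/\sqrt{\Gamma(x\theta)}$. By stationarity of the increments,
$$\operatorname{cov}\big(Z(x\theta)+Z(-x\theta),Z(t)\big)=\operatorname{cov}\big(Z(x\theta),\,Z(x\theta)+Z(t)-Z(t+x\theta)\big).$$
The right side is at most $2\Gamma(x\theta)$ in absolute value. The variables $\zeta_x+\zeta_{-x}$ are bounded in $L^2$ and lie in the span of the $Z(t)$. They therefore tend to zero weakly in $L^2$ as $x\to0$.

On the event $\mathcal E=\{\Lambda=0\}$ we have $\zeta_{\pm x}\ge-C|x|$ for small $x$. Hence $|\zeta_x|\le\zeta_x+\zeta_{-x}+3C|x|$ on $\mathcal E$, and $E(|\zeta_x|I_{\mathcal E})\to0$. As $\zeta_x$ is standard normal, $P(\mathcal E)=0$. □

The next lemma is the main step. It is proved in the Appendix.

**Lemma 2.4.** Put $Z_n(\beta)=S_n(\beta)-S_n(0)-h_n\beta'\Sigma\beta$.

(i) There are events $\Omega_n$ with $P(\Omega_n)\to1$ such that, for any fixed $c_0>0$ and all $\delta\in[c_0n^{-1/2},n^{-1/5}]$,
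$$E\Big(I_{\Omega_n}\sup_{\|\beta\|\le\delta}|Z_n(\beta)|\Big)\le C\Big(\sqrt{\Phi_n(\delta)/n}+n^{-1/12}\delta^2\Big).$$

(ii) Along a subsequence with limit pair $(h,\psi)$, the process $t\mapsto\delta_n^{-2}Z_n(\delta_nt)$ converges weakly to $Z$ in the uniform norm on every ball.

**Theorem 2.5.** Let Conditions $\mathcal A1$ and $\mathcal A2$ hold. For every $\eta>0$ there is $M$ such that
$$\liminf_{n\to\infty}P\big(\delta_n/M\le\|\hat\beta_n-\beta^0\|\le M\delta_n\big)\ge1-\eta .$$
Along any subsequence with limit pair $(h,\psi)$,
$$\delta_n^{-1}(\hat\beta_n-\beta^0)\ \xrightarrow{\ \mathcal D\ }\ \Lambda=\arg\min_t\{h\,t'\Sigma t+Z(t)\}.$$

*Proof.* If $\delta/2<\|\hat\beta_n\|\le\delta$, then $Z_n(\hat\beta_n)\le-c\delta^2$. For $\delta_n\le\delta\le n^{-1/5}$, inequality (2) gives $\sqrt{\Phi_n(\delta)/n}\le C\delta\delta_n$. By Lemma 2.4(i),
$$P\big(\Omega_n\cap\{\delta/2<\|\hat\beta_n\|\le\delta\}\big)\le C(\delta_n/\delta+n^{-1/12}).$$
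Sum this over the values $\delta=2^{-j}n^{-1/5}\ge M\delta_n$, and use Lemma 2.2. We obtain $\limsup P(\|\hat\beta_n\|>M\delta_n)\le C/M$.

This tightness, Lemmas 2.3 and 2.4(ii), and the argmax theorem [12, Theorem 3.2.2] give the convergence in distribution. If the lower bound failed, some subsequential limit $\Lambda$ would have an atom at zero, contrary to Lemma 2.3. □

By the Lévy–Khintchine formula [3], the function $\psi$ of a limit pair splits as
$$\psi(x)=\gamma x^2+\psi_0(x),\qquad\gamma\ge0,$$
where $\psi_0$ is continuous and negative definite, and $\psi_0(x)=o(x^2)$ as $x\to\infty$. Let $Z_0$ be the Gaussian process built from $\psi_0$ as $Z$ is built from $\psi$.

**Theorem 2.6.** Let Conditions $\mathcal A1$ and $\mathcal A2$ hold. For every limit pair, $\Lambda$ is distributed as $\zeta+\Theta$ with independent
$$\zeta\sim\mathcal N\Big(0,\frac{\gamma}{4h^2}\Sigma^{-1}\Big),\qquad\Theta=\arg\min_t\{h\,t'\Sigma t+Z_0(t)\}.$$
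It is normal if and only if $\psi_0\equiv0$. Consequently, all limit laws of $\delta_n^{-1}(\hat\beta_n-\beta^0)$ are normal if and only if
$$4\Psi_n(\delta_nx)-\Psi_n(2\delta_nx)=o(n\delta_n^4)\quad\text{for every }x.\tag{6}$$

*Proof.* Realize $Z(t)$ as $-2h\,\zeta'\Sigma t+Z_0(t)$, with $\zeta$ independent of $Z_0$. Up to a term free of $t$, the criterion at $\zeta+t$ equals $h\,t'\Sigma t+Z_0(\zeta+t)-Z_0(\zeta)$. Given $\zeta$, the process $Z_0(\zeta+\cdot)-Z_0(\zeta)$ has the law of $Z_0$. This proves the representation. If $\psi_0\equiv0$, then $\Theta=0$.

Conversely, suppose $\Lambda$ is normal. By Cramér's decomposition theorem, every linear functional of $\Theta$ is normal or constant. The variance of $Z_0$ on the ball of radius $R$ is $o(R^2)$, and (5) holds for $Z_0$ too. Gaussian concentration of the supremum therefore gives
$$R^{-2}\log P(R<\|\Theta\|\le2R)\to-\infty .$$
So $\Theta$ has lighter tails than any nondegenerate normal law, and must be constant. By symmetry $\Theta=0$.

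Then $Z_0(t)\ge-h\,t'\Sigma t$ a.s., which forces $E\psi_0(X't)=0$ for all $t$. Put $t=x\theta$ and integrate over $x$. As $P(X'\theta\ne0)>0$, we get $\psi_0\equiv0$.

Finally, $\psi_0\equiv0$ is equivalent to $\psi(2x)=4\psi(x)$ for all $x$, since $4^{-k}\psi(2^kx)\to\gamma x^2$. This identity holds for all limit pairs exactly when (6) holds. □

## 3. THE ORDER OF $\sqrt n$ WEIGHTS IS NECESSARY AND SUFFICIENT

By Theorem 2.5, it remains only to solve (1) up to constants.

**Corollary 3.1.** Let Conditions $\mathcal A1$ and $\mathcal A2$ hold, and let $k=k_n$.

(a) LWS is $\sqrt n$-consistent if and only if $\Phi_n(n^{-1/2})=O(1/n)$. This holds for all nonincreasing weights.

(b) If at most $k$ weights are nonzero, then
$$\delta_n\ge c\max\{n^{-1/2},(nk)^{-1/3}\}.$$
This order is attained by equal weights on $k$ ranks in $[\alpha n,(1-\alpha)n]$ whose mutual distances are at least a fixed multiple of $n/k$.

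(c) Equal weights on $k$ consecutive ranks in $[\alpha n,(1-\alpha)n]$ give $\delta_n\asymp\min\{n^{-1/3},k^{-1/2}\}$.

*Proof.* We use Lemma 2.1(iii) throughout. It gives the criterion in (a). For nonincreasing weights $iw_i\le1$, so $v_i\le1/n$ and $\Phi_n(x)\le3x^2$ for $x\ge1/n$.

In (b), $\Phi_n(x)\ge x\sum v_i^2\ge\alpha^4x/k$. For the separated ranks, $\Phi_n(x)\le Cx(x+1/k)$.

In (c), $\Phi_n(x)\asymp\min(x,nx^2/k)$ for $x\ge1/n$. □

So $n^{2/3}$ adjacent equal weights give no better rate than a single weight, while $\sqrt n$ well separated ones already give the parametric rate.

**Corollary 3.2.** Let $\mathcal A1$ hold. Let $\nu$ be a probability measure on $(0,b]$ with $b<1$, and put $w_i=\nu\big((\frac{i-1}n,\frac in]\big)$.

(a) LWS is $\sqrt n$-consistent if and only if $u\,\nu(du)$ has a square integrable density.

(b) $\delta_n\asymp n^{-1/3}$ if and only if $\nu$ has an atom.

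(c) Suppose the support of $\nu$ is bounded away from zero, and $\nu([u-x,u+x])\asymp x^d$ uniformly over $u$ in the support and $0<x<1$. Then $\delta_n\asymp n^{-1/(3-d)}$.

*Proof.* Conditions $\mathcal A2$ hold for small $\alpha$. Put $\tilde\nu(du)=u\,\nu(du)$ and $\Phi(x)=\int\tilde\nu((u,u+x])^2du$. This function satisfies (2), and $\Phi(x)\ge cx^2$ for $x\le1$. Discretization moves each mass, and changes the factor $u$, by at most $1/n$. Hence
$$\Phi(x-1/n)\le\Phi_n(x)\le2\Phi(x+1/n)+2(x+1/n)n^{-2},$$
and $\Phi_n(x)\asymp\Phi(x)$ for $2/n\le x\le1$.

Now $\Phi(x)/x^2$ is the squared $L^2$ norm of the convolution of $\tilde\nu$ with a uniform density on an interval of length $x$. By weak compactness and Young's inequality, it is bounded along $x=n^{-1/2}$ exactly when $\tilde\nu$ has an $L^2$ density. Next, $\Phi(x)/x$ decreases to $\sum_u\tilde\nu(\{u\})^2$ as $x\downarrow0$. Finally, in case (c), $\Phi(x)\asymp x^{1+d}$. □

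For example, Winsorizing the squared residuals instead of trimming them creates an atom, and lowers the rate from $\sqrt n$ to $n^{1/3}$. Cantor measures give every exponent strictly between $1/3$ and $1/2$.

The last corollary describes the transition. We take a standard LWS or LTS estimator and keep only every $\ell_n$-th weight.

**Corollary 3.3.** Let $\mathcal A1$ hold, and let the empirical distribution of $\sigma_1,\dots,\sigma_n$ converge weakly. Here $g$ and $q=q(u)$ denote the density and quantile function of the limit of $G$. Let $w\ge0$ be a bounded nonincreasing function on $[0,1]$ that vanishes near $1$, with $\int w=1$. Take $w_i$ proportional to $w(\frac{i-1}n)$ when $\ell_n$ divides $i$, and $w_i=0$ otherwise. If $\ell_n/\sqrt n\to\Delta\in[0,\infty)$, then
$$\sqrt n(\hat\beta_n-\beta^0)\xrightarrow{\ \mathcal D\ }\zeta+\Theta,\qquad\zeta\sim\mathcal N\Bigg(0,\ \frac{\int q^2w^2\,du}{\big(\int w\,q\,g'(q)/g(q)\,du\big)^2}\,\Sigma^{-1}\Bigg),$$
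with $\Theta$ independent of $\zeta$. If $\Delta=0$, then $\Theta=0$, so the limit is that of the unthinned estimator. If $\Delta>0$, the limit is not normal. In that case $\Theta$ is as in Theorem 2.6, with $h=-\int w\,q\,g'(q)/g(q)\,du$ and
$$\psi_0(x)=4\Delta^2\int\frac{q^2w^2}{g(q)^2}\,\chi\Big(\frac{x\,g(q)}{\Delta}\Big)du,$$
where $\chi(z)=\{z\}(1-\{z\})$ and $\{z\}$ is the fractional part of $z$.

*Proof.* The functions $G,g,g'$ converge locally uniformly, so $h_n\to h$. Near a continuity point $u$ of $w$, the retained $q_i$ have spacing $\lambda(1+o(1))$ with $\lambda=\ell_n/(ng(q))$. Their coefficients are $\kappa_i=\lambda\,(2qw\sqrt{g(q)}+o(1))$. Direct summation gives
$$\lambda\sum_{l\in\mathbb Z}\big(|y|-|l|\lambda\big)_+=y^2+\lambda^2\chi(y/\lambda).$$
Apply this with $y=x/\sqrt n$ to the inner sum in $\Psi_n$, and use dominated convergence for the outer sum. The result is
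$$n\Psi_n(x/\sqrt n)\to4x^2\!\int q^2w^2du+\psi_0(x),$$
with $\psi_0=0$ if $\Delta=0$. In particular $\delta_n\asymp n^{-1/2}$. For $\Delta>0$ the function $\psi_0$ is bounded and not identically zero. Theorems 2.5 and 2.6 finish the proof. □

## 4. CONCLUDING REMARKS

In the setting considered here, neither monotonicity nor continuity of the weights is needed for $\sqrt n$-consistency. What matters is the concentration of the weights over windows of $\sqrt n$ ranks. Bounded heteroscedasticity changes the constants but never the rate, because (1) involves the weights alone.

The results concern global minimizers, whereas the consistency theorem of [13] concerns all solutions of the normal equations. We assume more than [13] about the shape of the error density and the moments of the regressors. On the other hand, we need no moments of the errors, no separate identification condition, and no condition on the average of the $\sigma_j$ in Theorems 2.5 and 2.6. Asymmetric errors and growing dimension are not covered.

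## 5. APPENDIX

We first collect the standard results that will be used.

**Lemma A.1.**

(a) (Barbour and Hall [2].) A sum of independent Bernoulli variables with parameters $\pi_j$ is within total variation distance $\max_j\pi_j$ of the Poisson law with the same mean.

(b) (Burkholder [4], with Minkowski's inequality.) For martingale differences $U_b$ and $r\ge2$, we have $\|\sum U_b\|_r^2\le C_r\sum\|U_b\|_r^2$.

(c) (Bernstein's inequality and Lindeberg's replacement argument.) Let $S$ be a sum of independent centred variables bounded by $b$ in absolute value, and let $\operatorname{var}S=\sigma^2$. Then $\|S\|_r\le C_r(\sigma+b)$ and $|Ee^{\mathrm iS}-e^{-\sigma^2/2}|\le Cb\sigma^2$.

(d) (Kim and Pollard [8, Lemma 2.6].) A continuous Gaussian process on $R^p$ whose increments between distinct points have positive variance a.s. attains its infimum at no more than one point.

**Conventions.** Put $K=n^\vartheta$ for a small $\vartheta>0$. We write $\tilde O(x)$ for a quantity bounded by $CK^ax$, where $a$ is an absolute constant. Only finitely many exponents $a$ occur, and we choose $\vartheta$ so that $K^a\le n^{1/110}$ for all of them. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

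Let
$$\Omega_n=\Big\{\max_j\|X_j\|\le K,\ A_{\lfloor(1-\alpha)n\rfloor}\le t^*\Big\}.$$
Then $P(\Omega_n)\to1$. From now on we replace $X_j$ by $X_jI\{\|X_j\|\le K\}$, and in $S_n$ we replace $A_i(\beta)$ by $\min\{A_i(\beta),t^*+1\}$. On $\Omega_n$ this changes nothing for $\|\beta\|\le n^{-1/5}$. The matrix $EXX'$ changes by $O(1/n)$. On that ball, $Z_n$ is now bounded and Lipschitz with constant $CK$.

Fix $\delta\in[c_0n^{-1/2},n^{-1/5}]$ and vectors $\beta,\tilde\beta$ of norm at most $\delta$. All estimates are uniform in these choices. Put
$$\varphi=\sqrt{\Phi_n(\delta)/n},\qquad s=\sqrt{\delta/n}+\delta^2 .$$
Then $s\le Cn^{-1/5}\delta$ and $ns\ge\sqrt{n\delta}\ge cn^{1/4}$.

Write $a_j=|e_j|$ and $\xi_j=X_j\operatorname{sign}e_j$, so that $|r_j(\beta)|=|a_j-\xi_j'\beta|$. The $\xi_j$ are i.i.d., symmetric and independent of the $a_j$. Let $\mathcal F_i$ be generated by the indices and the values $(a_j,\xi_j)$ of the $i$ observations with smallest $a_j$. Given $\mathcal F_i$, the other observations are independent, each conditioned only on $a_j>A_i$.

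For a set $I$ of ranks, let $w(I)$ and $v(I)$ be the sums of $w_i$ and $v_i$ over $I$. Let $\Psi_I$ be $\Psi_n$ with both indices restricted to $I$, and put $V_I(\beta)=E\Psi_I(X'\beta)/n$. Further, put
$$b_i=-\frac{g'(q_i)}{2g(q_i)}\beta'\Sigma\beta,\qquad Z_I(\beta)=\sum_{i\in I}w_i\{A_i(\beta)^2-A_i^2-2q_ib_i\}.$$
Thus $Z_n$ is the sum of the $Z_I$ over any partition of the ranks.

**Blocks.** Let $m=\lceil nK^2\delta\rceil$ and $L=\lceil K\rceil$. Cut the ranks up to $(1-\alpha)n$ into consecutive segments $I_0,I_1,\dots$ of length $2m$, the last possibly shorter. The *short blocks* are the segments $I_b$, $b\ge1$, with $b$ in one residue class modulo $L$. The *long blocks* are the maximal runs of the remaining segments with $b\ge1$.

Within either family, the blocks are separated by at least $2m$ ranks. Hence, for $|x|\le2K\delta$, the function $\Psi$ of the whole family is the sum of the $\Psi_B(x)$ over its blocks $B$. Since $\sum_b\Psi_{I_b}(\delta)\le\Psi_n(\delta)$, we can choose the residue class so that
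$$\Psi_{\rm short}(\delta)\le\Psi_n(\delta)/L.\tag{A.1}$$
Each block contains at most $2Lm=\tilde O(n\delta)$ ranks. Evaluating $\Phi_n$ at $4Lm/n$ and using (2) gives
$$\sum_Bv(B)^2=\tilde O\big(\Phi_n(\delta)/\delta\big).\tag{A.2}$$

**Lemma A.2.** Let $B=\{i_1+1,\dots,i_2\}$ be a block. Put $i_0=i_1-m$ and $\mathcal F=\mathcal F_{i_0}$. There are an event $\Omega_B\in\mathcal F$, holding w.o.p., and a decomposition $Z_B(\beta)=D_B(\beta)+R_B(\beta)+R^*_B(\beta)$ with the following properties for every $r\ge2$.

(a) $D_B$ and $R_B$ have conditional mean zero given $\mathcal F$, and
$$\|R_B\|_r=\tilde O\big(v(B)\sqrt{s/n}+w(B)\delta s\big),\qquad\|R_B^*\|_r=\tilde O\big(w(B)\delta s\big).$$

(b) $D_B(0)=0$, and $D_B=0$ outside $\Omega_B$. On $\Omega_B$, given $\mathcal F$, the process $D_B$ is a sum of independent centred processes bounded by $Cv(B)/n$, and
$$\operatorname{var}\big(D_B(\beta)-D_B(\tilde\beta)\mid\mathcal F\big)=(1+\tilde O(\delta))V_B(\beta-\tilde\beta)+O\big(v(B)^2\delta^4/n\big).$$

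(c) $D_B(\beta)$ and $R_B(\beta)$ differ from their conditional expectations given $\mathcal F_{i_2+m}$ by negligible amounts in $L^r$.

*Proof.* Put $\tau=A_{i_0}$ and $J=\{j:a_j>\tau\}$. Let $\Omega_B$ be the event that $|\tau-q_{i_0}|\le K\delta$ and
$$\Big|\sum_{j\in J}\frac{g_j^{(k)}(\tau)}{1-G_j(\tau)}-ng^{(k)}(\tau)\Big|\le nK\delta,\qquad k=0,1.$$
With a fixed $t\le t^*$ in place of $\tau$, the sum has mean $ng^{(k)}(t)$. Apply Hoeffding's inequality on a grid of mesh $1/n$, and note that w.o.p. no cell contains more than $K$ of the $a_j$. Since $\delta\ge c_0n^{-1/2}$, the event $\Omega_B$ holds w.o.p. In the next three steps we condition on $\mathcal F$ and work on $\Omega_B$.

*Location of the order statistics.* For $t\ge\tau+K\delta$, all $i_0$ revealed observations are counted in $N(t,\beta)$. So $N(t,\beta)-i_0$ is a sum of independent Bernoulli variables with parameters
$$\pi_j(t,\beta)=\frac{EG_j(t+\xi_j'\beta)-G_j(\tau)}{1-G_j(\tau)},\qquad j\in J,$$
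where the expectation is over $\xi_j$. For $\beta=0$ this holds for all $t\ge\tau$. Put $\mu(t,\beta)=i_0+\sum_J\pi_j(t,\beta)$.

Let $i_1<i\le i_2+m$ and $t-\tau=\tilde O(\delta)$. Then $\pi_j=\tilde O(\delta)$. Taylor's formula, the symmetry of $\xi_j$ and the definition of $\Omega_B$ give
$$\partial_t\mu(t,\beta)=ng(q_i)+\tilde O(n\delta),\qquad\mu(t,\beta)-\mu(t,0)=-ng(q_i)b_i+\tilde O(n\delta^3).\tag{A.3}$$

Define the $\mathcal F$-measurable points
$$T_i=\tau+q_i-q_{i_0}.$$
Then $cK^2\delta\le T_i-\tau\le CK^3\delta$. By (A.3) and $\mu(\tau,0)=i_0$, we have $\mu(T_i,\beta)=i+\tilde O(n\delta^2)$. The variance of $N(t,\beta)$ is $\tilde O(n\delta)$. Take $y=K^as$ with a sufficiently large absolute constant $a$, and note that $y=o(\delta)$. Bernstein's inequality at $t=T_i\pm y$ shows that
$$|A_i(\beta)-T_i|\le y\quad\text{w.o.p.}\tag{A.4}$$

*Linearization.* Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity in $t$. W.o.p., for all $|t-T_i|\le y$,
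$$N(t,\beta)-N(T_i,\beta)=ng(q_i)(t-T_i)+\tilde O(\sqrt{ns}+n\delta s).$$
Put $t=A_i(\beta)$, where $N(t,\beta)=i$ a.s., and subtract the same relation for $\beta=0$. Then multiply by $A_i(\beta)+A_i=2q_i+\tilde O(\delta)$, using $|A_i(\beta)-A_i|\le2y$. With $\lambda_i=2q_iw_i/g(q_i)\asymp v_i$, we get w.o.p.
$$w_i\big(A_i(\beta)^2-A_i^2\big)=\frac{\lambda_i}n\big(N(T_i,0)-N(T_i,\beta)\big)+\tilde O\big(v_i\sqrt{s/n}+w_i\delta s\big).\tag{A.5}$$

*The conditional mean.* The remainder in (A.5) may exceed the drift, so we compute the mean separately. By (A.3), there is $z=\tilde O(\delta^3)$ such that, for $|t-T_i|\le2y$,
$$\mu(t-b_i-z,0)\le\mu(t,\beta)\le\mu(t-b_i+z,0).$$
We have $\{A_i(\beta)>t\}=\{N(t,\beta)<i\}$, and Poisson laws increase stochastically with their mean. Hence Lemma A.1(a) gives
$$P(A_i+b_i-z>t\mid\mathcal F)-\tilde O(\delta)\le P(A_i(\beta)>t\mid\mathcal F)\le P(A_i+b_i+z>t\mid\mathcal F)+\tilde O(\delta).$$
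By (A.4), the three variables appearing here lie within $2y$ of $T_i$ w.o.p. Integrating against $2t\,dt$ over that interval, we find
$$E\big(A_i(\beta)^2\mid\mathcal F\big)=E\big((A_i+b_i)^2\mid\mathcal F\big)+\tilde O(\delta s)=E(A_i^2\mid\mathcal F)+2q_ib_i+\tilde O(\delta s).$$
Therefore
$$E(Z_B(\beta)\mid\mathcal F)=\tilde O(w(B)\delta s).\tag{A.6}$$

*The decomposition.* Put $\rho(a)=\sum_{i\in B}\lambda_iI\{a>T_i\}$ and $U_j(\beta)=\rho(a_j-\xi_j'\beta)-\rho(a_j)$. Since $T_i>\tau+K\delta$, the main terms of (A.5) add up over $B$ to $n^{-1}\sum_JU_j(\beta)$. Define
$$D_B=\frac{I_{\Omega_B}}n\sum_{j\in J}\big(U_j-E(U_j\mid\mathcal F)\big),\qquad R_B=I_{\Omega_B}\big(Z_B-E(Z_B\mid\mathcal F)\big)-D_B,$$
and let $R_B^*$ be the rest. All these variables are bounded by $Cw(B)$. So (a) follows from (A.5) and (A.6).

For (b), note that $T_i-T_l=q_i-q_l$. Hence
$$\int\big(\rho(a-x)-\rho(a-\tilde x)\big)^2da=\sum_{i,l\in B}\lambda_i\lambda_l\big(|x-\tilde x|-|q_i-q_l|\big)_+ .$$
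The conditional densities of the $a_j$, $j\in J$, add up to $\partial_t\mu(a,0)$. Wherever the integrand is nonzero, this equals $n\sqrt{g(q_i)g(q_l)}\,(1+\tilde O(\delta))$ for all $i,l\in B$, by (A.3). As $\lambda_i\sqrt{g(q_i)}=\kappa_i$, we obtain
$$n^{-2}\sum_{j\in J}E\big((U_j(\beta)-U_j(\tilde\beta))^2\mid\mathcal F\big)=(1+\tilde O(\delta))V_B(\beta-\tilde\beta).$$
Also $|U_j|\le Cv(B)$, and $E(U_j\mid\mathcal F)=O(v(B)\delta^2)$ by the symmetry of $\xi_j$. This proves (b).

Finally, consider the event $\{A_{i_2+m}>\max(A_{i_2},T_{i_2})+2K\delta\}\in\mathcal F_{i_2+m}$. It holds w.o.p. by (A.4), because $T_{i_2+m}-T_{i_2}\ge cK^2\delta$. On this event, the observations not revealed in $\mathcal F_{i_2+m}$ affect neither $Z_B$ nor $D_B$. This proves (c). □

**Lemma A.3.** Let $M_{\rm long}$ and $M_{\rm short}$ be the sums of the $D_B$ over the two families. For every $r\ge2$,
$$\|Z_n(\beta)-M_{\rm long}(\beta)-M_{\rm short}(\beta)\|_r\le C_rn^{-1/11}(\varphi+\delta^2),\tag{A.7}$$
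$$\|Z_n(\beta)-Z_n(\tilde\beta)\|_r\le C_r\Big\{\varphi\big(\|\beta-\tilde\beta\|/\delta\big)^{1/2}+n^{-1/11}(\varphi+\delta^2)\Big\}.\tag{A.8}$$
Moreover, $\|M_{\rm short}(\beta)\|_2=o(\varphi)$.

*Proof.* Within one family, the $\sigma$-field $\mathcal F$ of the next block contains $\mathcal F_{i_2+m}$. By Lemma A.2(a) and (c), the $D_B$ and the $R_B$ are therefore martingale differences, up to negligible errors. Lemma A.1(b) and (A.2) give
$$\Big\|\sum_B(R_B+R_B^*)\Big\|_r=\tilde O\big(\varphi\sqrt{s/\delta}+\delta s\big)=\tilde O\big(n^{-1/10}(\varphi+\delta^2)\big).$$

It remains to treat $i\in I_0$, where $q_i=\tilde O(\delta)$. For $0\le t=\tilde O(\delta)$, the count $N(t,\beta)$ has mean $nG(t)+O(n\delta^2)$ and variance $\tilde O(n\delta)$. Bernstein's inequality gives $A_i(\beta)=q_i+\tilde O(s)$ w.o.p. Hence $\|Z_{I_0}(\beta)\|_r=\tilde O(\delta s)$, and (A.7) follows.

Let $M$ be either of the two sums, and let $I$ be the union of its blocks. By Lemma A.2(b) and Lemma A.1(b),(c),
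$$\|M(\beta)-M(\tilde\beta)\|_r^2\le C_r\Big\{V_I(\beta-\tilde\beta)+\Big(\frac1{n^2}+\frac{\delta^4}n\Big)\sum_Bv(B)^2\Big\},$$
up to a negligible term. By (A.2), the second term in braces is $\tilde O(n^{-1/2}\varphi^2)$. By (2),
$$V_I(\beta-\tilde\beta)\le C\,\frac{\|\beta-\tilde\beta\|}{\delta}\cdot\frac{\Psi_I(\delta)}n.\tag{A.9}$$
This yields (A.8). Together with (A.1), it also yields the last assertion. □

*Proof of Lemma 2.4.* For $0\le j\le\lceil2\log_2n\rceil$, take a $2^{-j}\delta$-net of the ball $\|\beta\|\le\delta$ with at most $C2^{jp}$ points. Let the net for $j=0$ be $\{0\}$. Link each $\beta$ to a nearest point of the finest net, and each net point to a nearest point of the next coarser net. Write $\beta_{[l]}$ for the point reached at level $l$.

By (A.8), the largest increment of $Z_n$ along a link from level $j$ has expectation at most
$$C_r2^{jp/r}\big\{2^{-j/2}\varphi+n^{-1/11}(\varphi+\delta^2)\big\}.$$
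By the Lipschitz bound, the link to the finest net costs at most $CK\delta/n^2$. Choosing $r$ large and summing over $j>l$, we get
$$E\sup_{\|\beta\|\le\delta}|Z_n(\beta)-Z_n(\beta_{[l]})|\le C2^{-l/4}\varphi+Cn^{-1/12}(\varphi+\delta^2).\tag{A.10}$$
The case $l=0$ proves (i).

For (ii), take $\delta=R\delta_n$ with $R$ fixed, so that $\varphi\asymp\delta_n^2$. By (A.10) and [12, Theorem 1.5.6], it suffices to prove convergence of the finite-dimensional distributions. By Lemma A.3, we may replace $Z_n$ by $M_{\rm long}$.

Fix finitely many points $t_k$ with $\|t_k\|\le R$, and real numbers $\theta_k$. For a long block $B$, put $W_B=\delta_n^{-2}\sum_k\theta_kD_B(\delta_nt_k)$. Define the nonrandom variance
$$\omega_B=\frac1{2\delta_n^4}\sum_{k,l}\theta_k\theta_l\big\{V_B(\delta_nt_k)+V_B(\delta_nt_l)-V_B(\delta_n(t_k-t_l))\big\}.$$
By Lemma A.2(b), (A.2) and (A.9), we have $\sum_B\omega_B=O(1)$ and
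$$\sum_BE\big|\operatorname{var}(W_B\mid\mathcal F)-\omega_B\big|\to0,$$
where $\mathcal F$ is the $\sigma$-field of the block $B$. The conditionally independent summands of $W_B$ are bounded by $Cv(B)/(n\delta_n^2)=\tilde O(n^{-1/4})$. Lemma A.1(c) now gives
$$\sum_BE\big|E(e^{\mathrm iW_B}\mid\mathcal F)-e^{-\omega_B/2}\big|\to0 .$$
Condition successively, from the last block to the first, using Lemma A.2(c). It follows that
$$E\exp\Big(\mathrm i\sum_BW_B\Big)-\exp\Big(-\frac12\sum_B\omega_B\Big)\to0 .$$

It remains to identify the variance. By the analogue of (3), $\sqrt{V_I}$ is the $L^2$ norm of a function additive in $I$. So replacing the long family by all ranks changes it by at most $\sqrt{V_{\rm short}}+\sqrt{V_{I_0}}$. The first term is $o(\delta_n^2)$ by (A.1) and (A.9). So is the second, because $v(I_0)=\tilde O(\delta)$ gives $V_{I_0}=\tilde O(\delta^3/n)$. By (4) and dominated convergence, $\delta_n^{-4}V_{\rm long}(\delta_nt)\to\Gamma(t)$. Hence $\sum_B\omega_B\to\operatorname{var}\sum_k\theta_kZ(t_k)$, which proves (ii). □

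## REFERENCES

[1] M. Banerjee, C. Durot, and B. Sen: Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Statist. *47* (2019), 720–757.

[2] A. D. Barbour and P. Hall: On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. *95* (1984), 473–480.

[3] C. Berg and G. Forst: Potential Theory on Locally Compact Abelian Groups. Springer, Berlin 1975.

[4] D. L. Burkholder: Distribution function inequalities for martingales. Ann. Probab. *1* (1973), 19–42.

[5] L. Davies: The asymptotics of S-estimators in the linear regression model. Ann. Statist. *18* (1990), 1651–1675.

[6] O. Hössjer: Rank-based estimates in the linear model with high breakdown point. J. Amer. Statist. Assoc. *89* (1994), 149–158.

[7] S. J. Jun, J. Pinkse, and Y. Wan: $\sqrt n$-consistent robust integration-based estimation. J. Multivariate Anal. *102* (2011), 828–846.

[8] J. Kim and D. Pollard: Cube root asymptotics. Ann. Statist. *18* (1990), 191–219.

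[9] L. Mašíček: Optimality of the least weighted squares estimator. Kybernetika *40* (2004), 715–734.

[10] P. J. Rousseeuw: Least median of squares regression. J. Amer. Statist. Assoc. *79* (1984), 871–880.

[11] M. H. Seo and T. Otsu: Local M-estimation with discontinuous criterion for dependent and limited observations. Ann. Statist. *46* (2018), 344–369.

[12] A. W. van der Vaart and J. A. Wellner: Weak Convergence and Empirical Processes. Springer, New York 1996.

[13] J. Á. Víšek: Consistency of the least weighted squares under heteroscedasticity. Kybernetika *47* (2011), 179–206.

[14] J. Á. Víšek: Weak $\sqrt n$-consistency of the least weighted squares under heteroscedasticity. Acta Univ. Carolin. Math. Phys. *52* (2011), 81–92.

[15] Y. You and J. Liu: Robustness quantification of tail-trimming effects for interval CVaR based nonlinear regression. arXiv:2601.11420 (2026).

[16] V. Zinde-Walsh: Asymptotic theory for some high breakdown point estimators. Econometric Theory *18* (2002), 1172–1196.

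[17] Y. Zuo: Large sample behavior of the least trimmed squares estimator. arXiv:2210.06460 (2022).
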